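# A Short Proof of the pFedMo Convergence Bound, with a Correction for Personalized Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fu, Yang, Hu, and Bao state a $1/T$ bound on the final loss of pFedMo, a personalized federated algorithm with Nesterov momentum, for Lipschitz and smooth losses with bounded gradient diversity. We give a short, self-contained proof that controls worker drift by one identity and one induction. Under the four conditions of their theorem, we obtain their inequality exactly when all workers restart from a common state, as they do with equal scores or zero temperature. For arbitrary scores we obtain it with one additional term, and a counterexample shows that this term cannot be deleted. The appendices defining the original constants were not available to us, so these results refer to constants that we define explicitly, following earlier papers in the same line.

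**Index Terms**—Federated learning, Momentum, Personalization, Convergence analysis

## 1 Introduction

In Federated Learning (FL), workers train on private data and an aggregator periodically combines their models [6]. Heterogeneous data makes the workers drift apart between aggregations. A common way to analyze this drift is to compare their average with a *virtual update*, a centralized run restarted after every aggregation [2].

The pFedMo algorithm [1] adds two features to this setting. Workers use Nesterov momentum, and the aggregator returns a different model and momentum to each worker according to a score. The main result [1, Theorem 3] states that, under four conditions,

$$F(x_+^T)-F(x^*)\le \frac{1}{T\left(\omega\alpha\sigma^2-\frac{\rho\,(f(\tau)+2\mu\eta\rho\varphi\pi)}{\tau\varepsilon^2}\right)}. \tag{1}$$

The long part of the existing proofs of such bounds is the derivation of the drift function $f$, which follows coupled model and momentum errors through explicit exponential formulas [4], [5]. We observe that the exponential part of $f$ is Nesterov's method itself, run on the scalar function $-\beta x^2/2$. Comparing the workers with this scalar run gives the same $f$ without estimating any momentum error.

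Our contributions are as follows.

- We prove (1) from first principles under Assumptions 1–3 and the four conditions of [1], when workers restart from a common state. The same proof covers arbitrary scores, with one term added to $f(\tau)$. Convexity is not assumed.
- We show that (1) can fail for unequal scores, even with the score function of [1]. We also show that $\sigma$ cannot be merely a ratio of gradient norms along the iterates.

We therefore do not prove (1) verbatim for all scores: with the constants of Section 4.2, that statement is false. Those constants are our reconstruction, because [1] defines its own in appendices that we did not have.

Section 2 reviews earlier work and Section 3 recalls the algorithm. Section 4 states the bounds, whose complete proofs are Appendices A–C. Section 5 gives the counterexamples, on which those proofs do not depend. Section 6 concludes.

## 2 Related Work

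### 2.1 Virtual Updates in Federated Learning

Wang et al. [2] analyze convex FL without momentum. They bound the distance to the virtual update, first for each worker and then for the average, and they telescope the reciprocal of the loss gap. The four conditions and the form of (1) go back to their Lemma 2. We keep their plan, and the telescoping step in Appendix C is theirs.

### 2.2 Momentum in Federated Learning

Liu et al. [3] extend this plan to heavy-ball momentum, and FedNAG [4] extends it to Nesterov momentum [7]. FedNAG is the source of $f$ and of the momentum-to-gradient ratio used below. HierMo [5] states a non-convex bound with the factor $\omega\alpha\sigma^2$.

These last two are the closest proofs known to us. They establish four bounds in turn, for worker momentum, worker model, averaged momentum, and averaged model. FedNAG also uses a lemma verifying an explicit two-root sequence. Appendix A replaces this chain and also permits different starting states. Its tools are standard: unrolling momentum (see, e.g., [8]) and a discrete Grönwall comparison. The simplification comes from the choice of comparison sequence.

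## 3 Algorithm Description

### 3.1 Problem Formulation

Worker $i\in\{1,\dots,N\}$ has $D_i$ samples, weight $p_i=D_i/\sum_jD_j$, and loss $F_i$ on $\mathbb R^d$. The global loss is $F=\sum_ip_iF_i$, and $x^*$ is a local minimizer of $F$. Table 1 lists the remaining notation.

**TABLE 1: Key Notations**

| Symbol | Meaning |
|---|---|
| $\eta>0$, $\gamma\in(0,1)$, $\pi\in[0,1]$ | learning rate, momentum factor, temperature |
| $\tau$, $K$, $T=K\tau$ | aggregation period, number of aggregations, number of iterations |
| $(x_i^t,y_i^t)$, $(x_r^t,y_r^t)$ | worker and representation states, before any aggregation at time $t$ |
| $(x_{i+}^{k\tau},y_{i+}^{k\tau})$ | personalized state of worker $i$ |
| $(x^t,y^t)$, $(x_+^{k\tau},y_+^{k\tau})$ | $p_i$-weighted averages of worker states and of personalized states |
| $m=x-y$ | momentum displacement of any state, with matching indices |

### 3.2 pFedMo Algorithm

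#### 3.2.1 Worker Update

All states start at $x=y=x^0$, including the "$+$" states at time $0$. A step with gradient $g$ at $x$ sets $y'=x-\eta g$ and $x'=y'+\gamma(y'-y)$. Equivalently,

$$m'=\gamma(m-\eta g),\qquad x'=x-\eta g+m'. \tag{2}$$

Worker $i$ uses $g=\nabla F_i(x_i)$. The aggregator trains a representation model by the same rule on its own loss $F_r$.

#### 3.2.2 Score Function

At aggregation $k$, let $\ell_i^k$ be the cross-entropy of worker $i$'s softmax output against that of the representation model, averaged over a test batch. The score is $s_i^k=1-\ell_i^k/\max_{j\le k}\ell_i^j$, and $q^k=\sum_ip_is_i^k$. Our upper bounds use only $s_i^k\in[0,1]$.

#### 3.2.3 Aggregator Update

At time $k\tau$, omitting time indices, worker $i$ restarts from

$$y_{i+}=y+\pi s_i^k(y_r-y),\qquad x_{i+}=x+\pi s_i^k(x_r-x)+y-y_{i+}.$$

In terms of $m$, this reads

$$x_{i+}=x+\pi s_i^k(m_r-m),\qquad m_{i+}=m+\pi s_i^k(m_r-m+y-y_r). \tag{3}$$

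The output is $x_+^T$.

## 4 Theoretical Results

### 4.1 Preliminaries

We use the three assumptions of [1].

**Assumption 1.** Each $F_i$ is $\rho$-Lipschitz.

**Assumption 2.** Each $\nabla F_i$ is $\beta$-Lipschitz.

**Assumption 3.** $\|\nabla F_i(x)-\nabla F(x)\|\le\delta_i$ for all $x$ and $i$.

The first two pass to $F$ by averaging. Let $\delta$ be any number at least $\bar\delta=\sum_ip_i\delta_i$. The choice $\delta=\sum_i\delta_i$ in [1] qualifies.

Put $c_n=1+\gamma+\dots+\gamma^n$. For integers $z\ge0$, define

$$G_z=1+\eta\beta\sum_{j=0}^{z-1}c_{z-j}G_j,\qquad f(z)=\eta\delta\sum_{j=0}^{z-1}c_{z-j}(G_j-1). \tag{4}$$

Clearly $G_z\ge1$ and $f(z)\ge0$. The remark in Appendix A identifies $f$ with the closed form displayed in [1, (18)] and [4].

### 4.2 Virtual Update

On the interval $[k]=[(k-1)\tau,k\tau]$, the virtual state $(x_{[k]}^t,m_{[k]}^t)$ starts at $(x_+^{(k-1)\tau},m_+^{(k-1)\tau})$ and follows (2) with the gradient of $F$.

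As in [2], [4], the constants depend on the run. Let $\mu,\omega,\sigma\ge0$ satisfy, at every virtual state $(x,m)$,

$$\|m\|\le\mu\eta\|\nabla F(x)\|,\qquad \omega\|x-x^*\|^2\le1,\qquad \sigma\,(F(x)-F(x^*))\le\|\nabla F(x)\|\,\|x-x^*\|. \tag{5}$$

We also require $\|m_i^{k\tau}\|,\|m_r^{k\tau}\|\le\mu\eta\rho$ for all $i,k$. Any such values are allowed, and the natural ones are these.

- For $\mu$, take the largest ratio $\|m\|/(\eta\|g\|)$ over worker, representation, and virtual states. This qualifies when it is finite and $F_r$ is also $\rho$-Lipschitz.
- For $\omega$, take the least value of $\|x-x^*\|^{-2}$ over virtual states.
- For $\sigma$, take $1$ if $F$ is convex. For general $F$, take the least ratio, over virtual states, of $\|\nabla F(x)\|$ to the largest gradient norm on the segment $[x,x^*]$. This qualifies by the mean value theorem, as does the smaller value $\min\|\nabla F(x)\|/\rho$.

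Set

$$\varphi=\max_kq^k,\qquad \lambda=\eta(1+\gamma-\gamma\mu),\qquad \alpha=\lambda\left(1-\frac{\beta\lambda}{2}\right). \tag{6}$$

When $\beta\eta(1+\gamma)\le1$, this $\alpha$ is at least that of [4, Theorem 2], so our bound also holds with that value. To our recollection, an expanded form of (6) and a mean value step for $\sigma$ appear in the appendix of [5].

Finally, we measure how far apart the workers restart by

$$\Delta=\max_{0\le k<K}\sum_ip_i\left(\|x_{i+}^{k\tau}-x_+^{k\tau}\|+\frac{\gamma}{1-\gamma}\|m_{i+}^{k\tau}-m_+^{k\tau}\|\right).$$

By (3), $\Delta=0$ if $\pi=0$ or if the scores within each aggregation are equal.

### 4.3 Convergence Analysis

We begin with the drift of the average from the virtual update.

**Theorem 1.** *Under Assumptions 2 and 3, for $t=(k-1)\tau+z$ with $1\le z\le\tau$,*

$$\|x^t-x_{[k]}^t\|\le f(z)+(G_z-1)\Delta .$$

*Proof.* The proof is in Appendix A. □

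Next comes the displacement caused by aggregation.

**Theorem 2.** *With $\mu$ as in Section 4.2, $\|x_+^{k\tau}-x^{k\tau}\|\le2\mu\eta\rho q^k\pi$ for every $k$.*

*Proof.* The proof is in Appendix B. □

The total error per interval is thus at most

$$E=f(\tau)+2\mu\eta\rho\varphi\pi+(G_\tau-1)\Delta .$$

**Theorem 3.** *Let Assumptions 1–3 hold, with constants as in Section 4.2. Let $\varepsilon>0$ and suppose that*

1. *$0<\beta\eta(1+\gamma)\le1$;*
2. *$\omega\alpha\sigma^2-\rho E/(\tau\varepsilon^2)>0$;*
3. *$F(x_{[k]}^{k\tau})-F(x^*)\ge\varepsilon$ for all $k$;*
4. *$F(x_+^T)-F(x^*)\ge\varepsilon$.*

*Then*

$$F(x_+^T)-F(x^*)\le\frac1{T\left(\omega\alpha\sigma^2-\frac{\rho E}{\tau\varepsilon^2}\right)}. \tag{7}$$

*When $\Delta=0$, these are the four conditions of [1, Theorem 3], and (7) is (1).*

*Proof.* The proof is in Appendix C. □

Inequality (1) also survives a small positive $\Delta$. If $\delta>0$ and $(G_\tau-1)\Delta\le(1-\bar\delta/\delta)f(\tau)$, then Theorem 3, applied with $\bar\delta$ in place of $\delta$, gives (1) under the original four conditions.

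In general, $\Delta$ is controlled by the spread of the scores. For $q^k>0$, (3) gives $x_{i+}-x_+=(s_i^k/q^k-1)(x_+-x)$, and likewise for $m$. For $k<K$, both $\|x_+-x\|$ and $\|m_+-m\|$ are at most $2\mu\eta\rho$. Hence

$$\Delta\le\frac{2\mu\eta\rho}{1-\gamma}\ \max_{k:\,q^k>0}\ \sum_ip_i\left|\frac{s_i^k}{q^k}-1\right|,$$

where an empty maximum is zero.

## 5 Counterexamples

### 5.1 Effects of the Definition of $\sigma$

For non-convex losses, gradient ratios along the iterates cannot replace the last inequality in (5).

**Proposition 1.** *If $\sigma$ is instead defined as a ratio of gradient norms at iterates, then (1) can fail under Assumptions 1–3 and the four conditions, even with $\Delta=0$.*

*Proof.* Take $d=N=1$, $F_r=F$, $\pi=\delta=0$, $\eta=1/2$, $\gamma=1/3$, $x^0=0$, and $T>36$. Let $F'$ equal $-1/T$ on $(-\infty,1]$, $-1$ at $2$, and $0$ on $[3,\infty)$, with linear interpolation in between. Then $\rho=\beta=1$, and $x^*=3$ is a global minimizer.

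By (2), each step moves right by at most $3/(4T)$, so all iterates lie in $[0,1]$. Their gradients are equal, which gives $\sigma=1$, and their loss gaps are at least $\varepsilon=1$. We may take $\mu=1/2$ and $\omega=1/9$, and then $\alpha\ge1/4$. All four conditions hold, yet the right side of (1) is at most $36/T<1$. □

### 5.2 Effects of Unequal Scores

Even with a valid $\sigma$, the term containing $\Delta$ cannot be dropped.

**Proposition 2.** *There is a two-worker run of pFedMo on non-convex losses, with scores computed as in Section 3.2.2, that satisfies Assumptions 1–3 and the four conditions of [1, Theorem 3] but violates (1). Its constants satisfy Section 4.2 with $\sigma=1/10$, and the violation persists for every larger $\sigma$.*

*Proof.* The construction is in Appendix D. □

In this run the virtual update slides down a narrow channel. Personalization sends the two workers to opposite sides of the channel, where both are trapped. Their average returns close to its starting point, and the pattern repeats. The failure does not depend on the exact coefficients of $f$, because $\delta$ can be made arbitrarily small.

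## 6 Conclusion

A comparison with Nesterov's method on one scalar quadratic gives the drift bound for pFedMo, and a completed square and a telescoping sum finish the analysis. Under the stated assumptions, conditions, and constants, this proves the published inequality for common restarts and a corrected inequality for arbitrary scores. Some correction is necessary, although we do not claim that ours is the smallest possible.

## Appendix A: Proof of Theorem 1

Count steps from the start of the interval. A run of (2) with gradients $g^0,g^1,\dots$ has $m^n=\gamma^nm^0-\eta\sum_{j<n}\gamma^{n-j}g^j$. Summing $x^n-x^{n-1}=m^n-\eta g^{n-1}$ gives

$$x^z=x^0+(c_z-1)m^0-\eta\sum_{j<z}c_{z-j}\,g^j. \tag{8}$$

Let $d_j$ be the value of $\sum_ip_i\|x_i-x_{[k]}\|$ after $j$ steps, with $d_0$ measured at the personalized restart. Subtract (8) for the virtual run from (8) for worker $i$. We use this difference twice.

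First, take norms and then average over $i$. Since $0\le c_z-1\le\gamma/(1-\gamma)$ and $\|\nabla F_i(x_i)-\nabla F(x_{[k]})\|\le\beta\|x_i-x_{[k]}\|+\delta_i$,

$$d_z\le\Delta+\eta\sum_{j<z}c_{z-j}(\beta d_j+\delta).$$

Multiply by $\beta$, add $\delta$, and compare with (4). Induction on $z\ge0$ gives $\beta d_z+\delta\le(\beta\Delta+\delta)G_z$.

Second, average over $i$ and then take norms. The initial terms cancel, and $\nabla F(x_{[k]})=\sum_ip_i\nabla F_i(x_{[k]})$. Therefore

$$\|x^t-x_{[k]}^t\|\le\eta\sum_{j<z}c_{z-j}\,\beta d_j\le\eta\sum_{j<z}c_{z-j}\big(\delta(G_j-1)+\beta\Delta G_j\big)=f(z)+(G_z-1)\Delta.\qquad\square$$

**Remark (closed form of $f$).** By (4) and (8), $G_z$ is the run of (2) on $-\beta x^2/2$ from $x=y=1$. Hence $G_{z+1}=(1+\eta\beta)((1+\gamma)G_z-\gamma G_{z-1})$ for $z\ge1$. The characteristic polynomial is negative at $1$, so it has distinct real roots $\gamma C_1,\gamma C_2$. Since $f(z)=\frac\delta\beta(G_z-1)-\eta\delta\sum_{n=1}^zc_n$,

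$$f(z)=\eta\delta\left(C_3(\gamma C_1)^z+C_4(\gamma C_2)^z-\frac1{\eta\beta}-\frac{\gamma^2(\gamma^z-1)-(\gamma-1)z}{(\gamma-1)^2}\right),$$

where $C_3,C_4$ are determined by the vanishing of the bracket at $z=0,1$. The function in [4, Theorem 1] has the same form, the same roots, and the same two zeros, so the two coincide.

## Appendix B: Proof of Theorem 2

Averaging (3) gives $x_+-x=\pi q^k(m_r-m)$. Both $m_r$ and $m=\sum_ip_im_i$ have norm at most $\mu\eta\rho$. □

## Appendix C: Proof of Theorem 3

Write $\theta(x)=F(x)-F(x^*)$ and $A=\omega\alpha\sigma^2$. Condition 2 forces $\alpha>0$.

Consider a virtual step from $x$ to $x'=x+h$, where $g=\nabla F(x)$ and $h=\gamma m-(1+\gamma)\eta g$. Condition 1 and (5) give

$$\|g+\beta h\|\le(1-\beta\eta(1+\gamma))\|g\|+\beta\gamma\|m\|\le(1-\beta\lambda)\|g\|.$$

By smoothness,

$$\theta(x')-\theta(x)\le\langle g,h\rangle+\frac\beta2\|h\|^2=\frac{\|g+\beta h\|^2-\|g\|^2}{2\beta}\le-\alpha\|g\|^2 .$$

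So $\theta$ is nonincreasing along each virtual run, and by Condition 3 it is at least $\varepsilon$ throughout. Now (5) gives $\|g\|^2\ge\omega\sigma^2\theta(x)^2$, whence

$$\frac1{\theta(x')}-\frac1{\theta(x)}\ge\frac{A\,\theta(x)^2}{\theta(x)\theta(x')}\ge A. \tag{9}$$

Let $a_k=\theta(x_+^{k\tau})$ and $\hat a_k=\theta(x_{[k]}^{k\tau})$. All of these are at least $\varepsilon$: each is a virtual value except $a_K$, which is covered by Condition 4. Theorems 1 and 2 and Assumption 1 give $a_k-\hat a_k\le\rho E$. Applying (9) $\tau$ times,

$$\frac1{a_k}\ge\frac1{\hat a_k}-\frac{\rho E}{\varepsilon^2}\ge\frac1{a_{k-1}}+\tau A-\frac{\rho E}{\varepsilon^2}.$$

Summing over $k$ gives $1/a_K\ge T\big(A-\rho E/(\tau\varepsilon^2)\big)$. The right side is positive by Condition 2, and (7) follows. □

## Appendix D: Proof of Proposition 2

**Construction.** Fix $K=40000$, $\eta=1/200$, and $b=10^{-4}$. Choose $\gamma\le1/4$ sufficiently small, and then $\tau$ sufficiently large. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\tau\to\infty$. Put

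$$L=\frac{\tau\eta}{1-\gamma},\qquad \pi=\frac{4b}{\gamma L},\qquad p_1=\frac{1+3b}{2+2b},\qquad p_2=\frac{1-b}{2+2b}.$$

Let $H(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\psi(5L)=0$, with $\psi'(u)$ equal to $u-5L$ clipped to $[-1,1]$. For $x=(u,v,w)\in\mathbb R^3$, define

$$F=\psi(u)+H(|v|-b)(2\sin u-3),\qquad F_1=F+\delta p_2w,\qquad F_2=F-\delta p_1w,\qquad F_r=v.$$

Take $\delta\in(0,1]$ so small that $f(\tau)\le1$. Assumptions 1–3 hold with $\rho=9$, $\beta=33$, and $\delta_1+\delta_2=\delta$, and Condition 1 holds. The function $F$ has a global minimizer $x^*=(5L+O(1),1+b,0)$.

We use two properties of $F$.

- The force $-\partial_vF$ points away from $v=0$, with magnitude between $H'(|v|-b)$ and $5H'(|v|-b)$.
- If $|v|\le3b$ and $u\le5L-1$, then $-\partial_uF\in[0.99,1.01]$.

**Scores.** Start with $w=0$. Each interval ends with $w_1<0<w_2$. The averaged and representation states have zero $w$-components, so (3) resets these components to zero.

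Use two classes, with logits $\pm\xi\max(w,0)$ on a test sample $\xi$. Let the batch at aggregation $k$ be one sample $\xi_k$, shared by both workers. Then $\ell_1^k=\log2$ and $\ell_2^k=\log(2\cosh(\xi_kw_2))$. Choose the $\xi_k$ so that $\ell_2^1=2$ and $\ell_2^k=2-2/k$ for $k\ge2$. The scores are $s_1^k=0$ for all $k$, $s_2^1=0$, and $s_2^k=1/k$ for $k\ge2$.

**The first two intervals.** The first aggregation has zero scores. So, in the coordinates $(u,v)$, both workers and the virtual update follow one run of (2) for $2\tau$ steps. Start it at $u=0$ and $v=v^0\in[-2b,-b]$.

Along this run $v$ is nonincreasing. Its final value is continuous in $v^0$, equals $-b$ for $v^0=-b$, and is at most $-2b$ for $v^0=-2b$. Choose $v^0$ so that the final value is $-2b$. By (8), $u$ stays in $[0,2.02L]$.

**Later intervals.** We claim that just before each aggregation $k\ge2$, the averaged state satisfies

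$$v=-2b+O(\gamma),\qquad \|m\|=O(\gamma),\qquad -o(L)\le u\le2.02L+o(L). \tag{10}$$

This holds for $k=2$. Assume it for $k$. By (8), $y_r^{k\tau}=(0,-kL+O(1),0)$. By (3), both workers restart within $o(1)$ of the average, with

$$\gamma m_{1+}=O(\gamma^2),\qquad \gamma m_{2+}=(a,4b,0)+O(\gamma),\qquad |a|\le5b.$$

Thus $\gamma\|m\|\le7b$ at the restart, for both workers and for the virtual run. By (2), $\|m\|\le1$ from the first step on, and $\|m\|=O(\gamma)$ from the second step on. In particular, every step after the first is a gradient step plus $O(\gamma)$.

At the restart, $\eta\,\partial_vF\in[0.02b,0.16b]$. The first step therefore brings

- worker 1 to $v\in[-3b,-3b/2]$, with negative $v$-momentum;
- worker 2 to $v\in[3b/2,3b]$, with positive $v$-momentum;
- the virtual run to $|v|\le b/2$.

The virtual run then feels no force in $v$ and coasts a total distance $O(\gamma)$ in that coordinate, so it stays in $|v|<b$. By (8), its $u$-displacement stays between $-O(1)$ and $1.01L+O(1)$.

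For each worker, $r=|v|-b$ is nondecreasing from then on, and grows by at least $\eta H'(r)$ per step. It reaches $1-\gamma$ within a number of steps bounded independently of $\tau$. It never exceeds $1+O(\gamma)$. Indeed, for $r<1$ the gradient contributes at most $30(1+\gamma)\eta(1-r)\le1-r$ to a step, and beyond $1$ the worker only coasts in $v$. So the workers end at $v=\mp(1+b)+O(\gamma)$. Their weighted average is $-2b+O(\gamma)$, with an implied constant independent of $k$.

Once $r\ge1-\gamma$, we have $H(r)\ge3/4$ and $-\partial_uF=1-2H(r)\cos u$. Steps in $u$ are then negative where $\cos u\ge0.8$ and positive where $\cos u\le0$. Both kinds of interval recur periodically and are longer than any step, so they confine $u$ to a range of bounded length. Each worker's $u$-displacement over the whole interval is thus bounded independently of $\tau$. Since $K$ is fixed, (10) follows for all $k\le K$.

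**Constants.** The value $\mu=1/(2\gamma)$ bounds the momentum-to-gradient ratio at every worker, representation, and virtual state. At time $0$ we have $m=0$, and the first aggregation changes only $w$-components, which it sets to zero. At later restarts, $\gamma\|m\|\le7b\le\eta\|g\|/2$. Finally, if $\gamma\|m\|\le\eta\|g\|/2$ before a step, then the step has length at most $2\eta\|g\|$. The new gradient therefore satisfies $\|g'\|\ge\|g\|/2$, and

$$\|m'\|\le\eta\|g\|\le2\eta\|g'\|\le\mu\eta\|g'\|.$$

For this $\mu$, or any smaller admissible one, (6) gives $\alpha\ge\eta/4$.

All virtual iterates and $x_+^T$ have $u\in[-L/2,7L/2]$, $|v|\le3b$, and $w=0$. Their loss gaps are at least $L$, so Conditions 3 and 4 hold with $\varepsilon=L$. Their distances to $x^*$ are at most $6L$, so the natural $\omega$ is at least $1/(36L^2)$. Their gradient norms are at least $0.99$, so $\sigma=1/10<0.99/\rho$ satisfies (5).

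For every $\sigma\ge1/10$ and large $\tau$,

$$\tau\omega\alpha\sigma^2-\frac{\rho(f(\tau)+2\mu\eta\rho\varphi\pi)}{\varepsilon^2}\ \ge\ \frac{1-\gamma}{14400L}-\frac{9+o(1)}{L^2}\ \ge\ \frac1{20000L}.$$

So Condition 2 of [1] holds, and the right side of (1) is at most $20000L/K=L/2$. The left side is at least $L$. □
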